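# Linear-Space Proof-Search for Gödel-Löb Logic with Tree-Hypersequents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon and Taher gave a proof-search algorithm for $\mathsf{GL}$ in the tree-hypersequent system $\mathsf{CSGL}$ that uses space $O(N^4)$, where $N$ is the number of subformulae, and returns only a Boolean verdict. We show that $\mathsf{GL}$ is decidable in deterministic space $O(n)$, where $n$ is the length of the input as a string, with atoms indexed in binary. The same work space suffices to print either a finite counter-model or a cut-free $\mathsf{CSGL}$ proof of line sequents in which repeated subproofs are shared. The linear bound for the decision problem extends to $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{Grz}$, and intuitionistic logic, for which the standard bounds carry a logarithmic factor. Finally, we show that deciding $\mathsf{GL}$ in space $o(n)$ would improve Savitch's theorem for nondeterministic linear space.

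## 1 Introduction

Gödel-Löb logic ($\mathsf{GL}$) is the modal logic of provability in Peano Arithmetic [16]. Semantically, it is the logic of transitive, conversely well-founded frames [15]. Its decision problem is $\mathsf{PSPACE}$-complete [2], even for formulae with one atom [18].

Cut-free calculi for $\mathsf{GL}$ include the Gentzen system of Sambin and Valentini [13] and the tree-hypersequent system $\mathsf{CSGL}$ of Poggiolesi [11]. Answering questions from [9, 11], Lyon and Taher [8] showed that proof-search in $\mathsf{CSGL}$ can be run in polynomial space. Their algorithm keeps one branch of a tree sequent at a time and uses space $O(N^4)$ on a formula with $N$ subformulae. They present the loss of counter-model output as the price of this bound.

In this paper, we ask how much space is really needed. Let $n$ be the length of the input $\varphi$ as a string over a fixed alphabet, and let $|\varphi|$ be its length when each atom counts as one symbol. Whenever a bound is stated in terms of $|\varphi|$, atoms are assumed to be numbered consecutively. Our contributions are as follows.

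- First, $\mathsf{GL}$ is decidable in deterministic space $O(n)$, and hence simultaneously in time $2^{O(n)}$. For formulae with $a$ atoms, the space is $O(|\varphi|\log(a+2))$.
- Second, no output has to be given up. In the same work space we print a counter-model, or a line-like, end-active $\mathsf{CSGL}$ proof with repeated subproofs shared (Theorem 4.8).
- Third, $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{Grz}$, and intuitionistic propositional logic are also decidable in space $O(n)$ (Theorem 5.1).
- Last, if $\mathsf{GL}$ is decidable in space $o(n)$, or even in space $o(|\varphi|\log|\varphi|)$, then every language in $\mathsf{NSPACE}(m)$ is decidable in deterministic space $o(m^2)$ (Corollary 6.3). Savitch's $O(m^2)$ [14] is the best bound known.

The quartic bound is not the right benchmark for these results. Hudelmaier obtained space $O(|\varphi|\log|\varphi|)$ for intuitionistic logic [5] and for $\mathsf K$ and $\mathsf T$ [6]. Nguyen [10] obtained it for $\mathsf{K4}$, $\mathsf{KD4}$, and $\mathsf{S4}$, and Kracht [7] derived bounds of this kind for further modal logics. Storing only the changes along a branch, as is done in this line of work, gives the same order for $\mathsf{GL}$ (Remark 4.9). Hemaspaandra [4] reached linear space for $\mathsf K$, but to our knowledge no linear bound was known for the transitive logics above. Our bound is never worse than $O(|\varphi|\log|\varphi|)$. It is asymptotically smaller when there are $|\varphi|^{o(1)}$ atoms, and it is $O(|\varphi|)$ on the $\mathsf{PSPACE}$-complete one-atom fragment. Corollary 6.3 shows that, with arbitrarily many atoms, the logarithm cannot be removed without improving Savitch's theorem.

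The obstacle to linear space is that boxed formulae accumulate along a branch, and backtracking must recover the order in which they arrived. Naming each one costs $\log n$ bits. We use two ideas to avoid this. First, all but $O(n/\log n)$ boxed subformulae consist of a short context around a single long boxed formula. (This split resembles the decomposition of trees into small pieces by Gabow and Tarjan [3].) Formulae with the same context can be processed together, so we record the context and not the formulae. Second, when $\Box\mathsf R$ is applied to a formula demanded by some context, the diagonal formula stops that context from making any further demand on the branch. Hence few applications of $\Box\mathsf R$ need to name their principal formula. The lower bound uses a code of Rivest and Shamir [12] for write-once memory.

**Outline of Paper.** Sections 2 and 3 fix the logic, the calculus, and the format of shared proofs. Section 4 gives the algorithm and proves the main theorem. Section 5 treats other transitive logics, Section 6 proves the conditional lower bound, and Section 7 concludes.

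## 2 Gödel-Löb Provability Logic

Formulae are given by $\varphi ::= p \mid \bot \mid (\varphi\to\varphi)\mid\Box\varphi$. The connectives $\neg,\wedge,\vee,\Diamond$ are the usual abbreviations, none of which duplicates an argument. An atom is written as the letter $p$ followed by a binary numeral, so formulae are strings over eight symbols. The *size* $\|\varphi\|$ is the length of this string. If $\varphi$ has $a$ consecutively numbered atoms, then $\|\varphi\|=O(|\varphi|\log(a+2))$. Space means work space of a deterministic Turing machine with a read-only input tape and a write-only output tape.

**Definition 2.1 (Model).** A *model* is a triple $M=(W,R,V)$, where $R$ is a transitive, conversely well-founded relation on $W$ and $V$ assigns a subset of $W$ to each atom. We allow $W=\emptyset$. Truth at a world is defined as usual, with $\Box\psi$ true at $w$ iff $\psi$ is true throughout $R(w):=\{u\mid wRu\}$. The logic $\mathsf{GL}$ consists of the *valid* formulae, those true at all worlds of all models.

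Every non-empty set of worlds has an $R$-maximal element. We identify an upward closed set of worlds with the submodel that it induces. Passing to this submodel preserves truth.

Fix a formula $\varphi$, and let $n:=\|\varphi\|$ and $N:=|\mathsf{sufo}(\varphi)|$, where $\mathsf{sufo}(\varphi)$ is the set of subformulae. We assume $n\geq2$. Let $\mathcal B$ be the set of boxed subformulae and $k:=|\mathcal B|$, so that $k\le N\le n$. For $\beta=\Box\psi$ we call $\beta^\circ:=\psi$ the *body* of $\beta$, and we put $X^\circ:=\{\beta^\circ\mid\beta\in X\}$.

A *truth assignment* gives truth values to the atoms of $\varphi$ and to the members of $\mathcal B$. It extends to $\mathsf{sufo}(\varphi)$ by truth tables. It *respects* a pair $(X,Y)$ of subsets of $\mathcal B$ if it makes all of $X$ true and all of $Y$ false. Each world of a model determines a truth assignment.

**Definition 2.2 (Realizable Pair).** A model *realizes* $(X,Y)$ if every formula of $X^\circ$ is true at all its worlds and every formula of $Y^\circ$ is false at one of its worlds. A pair is *realizable* if some model realizes it.

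**Lemma 2.3.**

1. $R(w)$ realizes $(X,Y)$ iff all of $X$ is true and all of $Y$ is false at $w$.
2. If $M$ realizes $(X,Y)$, then adding an irreflexive root below $M$, with any values for the atoms, gives a model in which $X$ is true and $Y$ is false at the root.
3. $(X,Y)$ is realizable iff $(X,\{\gamma\})$ is realizable for each $\gamma\in Y$. In that case $X\cap Y=\emptyset$.

*Proof.* Claim (1) restates the clause for $\Box$, and (2) follows from it. For (3), take a disjoint union of models. ∎

## 3 Tree Sequents

We use the labeled presentation of $\mathsf{CSGL}$ from [8]. A *tree sequent* has the form $\mathcal T,\Gamma\vdash\Delta$. Here $\mathcal T$ is a set of expressions $xRy$ that forms a tree, and $\Gamma,\Delta$ are sets of formulae $x:\psi$ labeled by nodes of that tree. It is a *line sequent* if the tree is a path. The rules are as follows.

| Rule | Conclusion | Premises |
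|---|---|---|
| $\mathsf{id}$ | $\mathcal T,\Gamma,x:\psi\vdash x:\psi,\Delta$, with $\psi$ atomic or boxed | none |
| $\bot\mathsf L$ | $\mathcal T,\Gamma,x:\bot\vdash\Delta$ | none |
| ${\to}\mathsf L$ | $\mathcal T,\Gamma,x:\psi\to\chi\vdash\Delta$ | $\mathcal T,\Gamma,x:\chi\vdash\Delta$ and $\mathcal T,\Gamma\vdash x:\psi,\Delta$ |
| ${\to}\mathsf R$ | $\mathcal T,\Gamma\vdash x:\psi\to\chi,\Delta$ | $\mathcal T,\Gamma,x:\psi\vdash x:\chi,\Delta$ |
| $\Box\mathsf L$ | $\mathcal T,xRy,\Gamma,x:\Box\psi\vdash\Delta$ | $\mathcal T,xRy,\Gamma,x:\Box\psi,y:\psi\vdash\Delta$ |
| $\mathsf{4L}$ | $\mathcal T,xRy,\Gamma,x:\Box\psi\vdash\Delta$ | $\mathcal T,xRy,\Gamma,x:\Box\psi,y:\Box\psi\vdash\Delta$ |
| $\Box\mathsf R$ | $\mathcal T,\Gamma\vdash x:\Box\psi,\Delta$ | $\mathcal T,xRy,\Gamma,y:\Box\psi\vdash y:\psi,\Delta$, with $y$ fresh |

As $\Gamma$ and $\Delta$ are sets, a principal formula may be retained in the premises. The sequent $\vdash x:\varphi$ is provable iff $\varphi$ is valid [8, 11]. Following [8], a proof is *line-like* if it contains only line sequents. It is *end-active* if all auxiliary formulae, and the principal formulae of $\mathsf{id}$ and $\bot\mathsf L$, are at leaves.

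An end-active proof can contain many copies of one subproof above different initial parts of the line. We print each such subproof once. A *local sequent* is a pair $\Sigma\vdash\Pi$ of subsets of $\mathsf{sufo}(\varphi)$. It is *valid* if no world makes all of $\Sigma$ true and all of $\Pi$ false.

**Definition 3.1 (Shared Proof).** A *justification* of $\Sigma\vdash\Pi$ is one of the following.

- (ax) The fact that $\bot\in\Sigma$, or that $\Sigma\cap\Pi$ contains an atomic or boxed formula. There are no premises.
- (L) A formula $\psi\to\chi\in\Sigma$ with $\chi\notin\Sigma$ and $\psi\notin\Pi$. The premises are $\Sigma,\chi\vdash\Pi$ and $\Sigma\vdash\psi,\Pi$.
- (R) A formula $\psi\to\chi\in\Pi$ with $\psi\notin\Sigma$ or $\chi\notin\Pi$. The premise is $\Sigma,\psi\vdash\chi,\Pi$.
- (□) A formula $\gamma\in(\Pi\cap\mathcal B)\setminus\Sigma$. The premise is $X,X^\circ,\gamma\vdash\gamma^\circ$, where $X=\Sigma\cap\mathcal B$.

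A *shared proof* of $\varphi$ is a list of local sequents that contains $\vdash\varphi$ and gives each entry a justification whose premises are in the list.

Clause (□) is the modal rule of Sambin and Valentini [13].

**Lemma 3.2.** *A shared proof of $\varphi$ unfolds, without any search, into a line-like, end-active proof of $\vdash x:\varphi$ in $\mathsf{CSGL}$.*

*Proof.* The pair $(|\Sigma\cap\mathcal B|,|\Sigma|+|\Pi|)$ is bounded and increases lexicographically from an entry to its premises. By induction on this measure, we prove every line sequent whose formulae at the leaf $x$ form an entry. For (ax), (L), and (R), apply the corresponding rule at $x$. For (□), apply $\Box\mathsf R$ to $x:\gamma$, and then $\mathsf{4L}$ and $\Box\mathsf L$ to each $x:\beta$ with $\beta\in X$. The new leaf then carries exactly the premise of (□). ∎

For a truth assignment $\alpha$, let $X_\alpha$ and $Y_\alpha$ be the sets of members of $\mathcal B$ that it makes true and false, respectively. Call $\alpha$ *realizable* if $(X_\alpha,Y_\alpha)$ is realizable.

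**Lemma 3.3.**

1. $\Sigma\vdash\Pi$ is invalid iff some realizable truth assignment makes $\Sigma$ true and $\Pi$ false.
2. Every valid local sequent has a justification whose premises are valid.

*Proof.* By Lemma 2.3(1) and (2), the realizable truth assignments are exactly those determined by worlds. This gives (1).

For (2), note that the premises of (L) and (R) are weakenings of the conclusion. We may therefore assume that none of (ax), (L), (R) applies. Let $X=\Sigma\cap\mathcal B$ and $Y=\Pi\cap\mathcal B$, which are disjoint. Suppose that for each $\gamma\in Y$ the premise of (□) fails at some world $u$. Then $\{u\}\cup R(u)$ realizes $(X,\{\gamma\})$, so $(X,Y)$ is realizable. Add a root at which exactly the atoms in $\Sigma$ are true. Since (ax), (L), and (R) do not apply, an induction on formulae shows that $\Sigma$ is true and $\Pi$ is false at this root. This contradicts validity. ∎

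## 4 Linear-Space Proof-Search

By Lemma 3.3, a test for realizability tells us which rule to apply at each stage of proof-search. The task of this section is to run that test in linear space. We begin by classifying the boxed subformulae.

Let $\lambda:=\lceil(\log_2n)/8\rceil$, and call a formula *long* if its size exceeds $\lambda$. An occurrence is *exposed* if it is not in the scope of a $\Box$. A *context* $C$ is a formula with exactly one occurrence of a new one-symbol atom $*$, this occurrence being exposed. We write $C[\gamma]$ for the result of replacing $*$ by $\gamma$.

**Definition 4.1 (Link, Pivot).** A formula $\beta\in\mathcal B$ is a *link* if $\beta=\Box C[\gamma]$, where $C$ is a context with $\|C\|\le\lambda$ and $\gamma$ is a long boxed formula. We write $\mathsf{ctx}(\beta):=C$ and $\mathsf{core}(\beta):=\gamma$, and let $\mathsf{Ctx}$ be the set of contexts of links. The set $\mathsf{Piv}$ of *pivots* consists of the members of $\mathcal B$ that are not links, together with the boxed formulae exposed in their bodies.

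The decomposition of a link is unique, because $C$ is too short to contain a long formula. Boxed formulae inside $C$ are not long, so they are not links, and hence they are pivots. A formula may be both a link and a pivot.

**Lemma 4.2.** *Let $s$ be the sum of $\|\mathsf{ctx}(\beta)\|$ over all links $\beta$. Then $s\le n$ and $|\mathsf{Piv}|+|\mathsf{Ctx}|=O(n/\log n)$.*

*Proof.* The occurrences of long boxed formulae in $\varphi$ form a forest under containment. Say that a node *owns* those of its symbols that lie in none of its children. No symbol is owned twice. A node with exactly one child has the form $\Box C[\gamma]$ and owns $\|C\|$ symbols. Every occurrence of a link is such a node, so $s\le n$.

Let $m$ be the number of nodes that are not links and have at most one child. Each of them owns more than $\lambda$ symbols, so $m\le n/\lambda$. There are at most $m$ leaves. Hence at most $m$ nodes have two or more children, and these have at most $2m$ children altogether. Every long pivot occurs as a node that is not a link, or as a child of such a node. So there are at most $2m+3m\le5n/\lambda$ long pivots.

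The other pivots and the contexts are strings of length at most $\lambda$ over nine symbols. There are at most $10^\lambda\le16\sqrt n$ such strings. ∎

At a world $u$, the truth value of a context $C$ is a function of the value given to $*$. We call $C$ *positive at $u$* if this function is the identity, *negative at $u$* if it is negation, and *constant at $u$* otherwise.

**Example 4.3.** The context $(p\to*)$ is positive where $p$ is true. At such a world, the bodies of all links $\Box(p\to\gamma)$ force their cores to be true at once. One mention of the context records this, however many links are involved. The context $(*\to p)$ is negative where $p$ is false. There the bodies of the links $\Box(\gamma\to p)$ force their cores to be false.

For $X\subseteq\mathcal B$ and $F\subseteq\mathsf{Ctx}$, define
$$X/F:=\{\mathsf{core}(\beta)\mid\beta\in X\text{ is a link and }\mathsf{ctx}(\beta)\in F\}.$$
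Let $X'$ and $Y'$ be disjoint, and let $v$ assign truth values to the atoms. We say that $v$ *witnesses $(X,\gamma)$ over $(X',Y')$* if every truth assignment that extends $v$ and respects $(X',Y')$ makes $X^\circ$ true and $\gamma^\circ$ false.

**Definition 4.4 (Step, History).** A *state* is a triple $(X,Y,Z)$ with $X,Y\subseteq\mathcal B$ and $Z\subseteq\mathsf{Ctx}$. A *step* from it consists of a *goal* $\gamma\in Y$, sets $P\subseteq\mathsf{Piv}$ and $F,D\subseteq\mathsf{Ctx}$, and a bit $\varepsilon$. For $i\in\{0,1\}$, let $G_i:=\{\mathsf{core}(\gamma)\}$ if $\gamma$ is a link and $\varepsilon=i$, and let $G_i:=\emptyset$ otherwise. The step leads to the state $(X',Y',Z')$ given by
$$Z':=Z\setminus D,\qquad X':=X\cup\{\gamma\}\cup P\cup X/F\cup G_1,\qquad Y':=(\mathsf{Piv}\setminus X')\cup X/Z'\cup G_0 .$$
It is *legal* if $X'\cap Y'=\emptyset$ and some $v$ witnesses $(X,\gamma)$ over $(X',Y')$. A *history* for $(X_0,Y_0)$ is a sequence of legal steps starting from $(X_0,Y_0,\mathsf{Ctx})$.

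A history is a compressed description of a line sequent. Each step opens a new label by $\Box\mathsf R$, with $\gamma$ as the diagonal formula, and $X'\vdash Y'$ lists the boxed formulae at that label. The set $Z$ holds the contexts that may still be negative.

We write histories as strings over a fixed alphabet, with separators between items and between steps. A member of $P$ is written as its binary index in $\mathcal B$. A member of $F$ or $D$ is written out in full. After a step with goal $\gamma$ that leads to $(X',Y',Z')$, the *default goal* is the first formula among $\mathsf{core}(\gamma),\mathsf{core}(\mathsf{core}(\gamma)),\dots$ that is not in $X'$, if there is one. The goal of a step is written as a single special symbol if it is the default goal, and as an index otherwise. We write $|h|$ for the length of the string $h$.

The algorithm uses an absolute constant $c$, which is fixed in the proof of Theorem 4.6.

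> **Algorithm 1:** $\mathtt{realize}(h)$, for a history $h$ for $(X_0,Y_0)$
>
> 1. Compute the state $(X,Y,Z)$ reached by $h$.
> 2. For each $\gamma\in Y$, search for a legal step $\sigma$ with goal $\gamma$ such that $|h\sigma|\le cn$ and $\mathtt{realize}(h\sigma)=\mathtt{true}$. If there is none, return $\mathtt{false}$.
> 3. Return $\mathtt{true}$.

The recursion terminates because $|h|$ increases and is bounded. We run it on the empty history.

**Theorem 4.5.** *If Algorithm 1 returns $\mathtt{true}$, then $(X_0,Y_0)$ is realizable.*

*Proof.* We show by induction on the recursion that if $\mathtt{realize}(h)=\mathtt{true}$, then the pair $(X,Y)$ reached by $h$ is realizable. Let $\gamma\in Y$. Some legal step with goal $\gamma$ leads to a pair $(X',Y')$ that is realized by a model $M'$, by the induction hypothesis. Let $v$ be the witness for that step. Add a root to $M'$ whose atoms have the values $v$. By Lemma 2.3(2), its truth assignment respects $(X',Y')$, so $X^\circ$ is true and $\gamma^\circ$ is false there. Since $X\subseteq X'$, the set $X^\circ$ is also true throughout $M'$. Thus $(X,\{\gamma\})$ is realizable, and Lemma 2.3(3) applies. ∎

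**Theorem 4.6.** *For a suitable constant $c$, if $(X_0,Y_0)$ is realizable, then Algorithm 1 returns $\mathtt{true}$.*

*Proof.* Let $M=(W,R,V)$ realize $(X_0,Y_0)$, and put $U_0:=W$ and $Z_0:=\mathsf{Ctx}$. We construct *guided* histories, whose goals are arbitrary and whose other data are read off from $M$. The invariant is that the upward closed set $U_t$ realizes the pair $(X_t,Y_t)$ reached after $t$ steps.

*The guided step.* Let $\gamma_t\in Y_{t-1}$ be any goal. Choose $w_t$ to be $R$-maximal among the worlds of $U_{t-1}$ that falsify $\gamma_t^\circ$. Put $U_t:=R(w_t)$, so that $\{w_t\}\cup U_t\subseteq U_{t-1}$. Define the step as follows.

- $P_t$ is the set of pivots that are true at $w_t$ and are not in $X_{t-1}$.
- $F_t$ is the set of contexts $C\in\mathsf{Ctx}$ that are positive at $w_t$ and satisfy $X_{t-1}/\{C\}\not\subseteq X_{t-1}$.
- $D_t$ is the set of contexts in $Z_{t-1}$ that are negative nowhere in $\{w_t\}\cup U_t$.
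- $\varepsilon_t$ is the truth value of $\mathsf{core}(\gamma_t)$ at $w_t$ if $\gamma_t$ is a link, and is $0$ otherwise.

By induction, for $t\ge1$ the set $Z_t$ consists of exactly those contexts in $\mathsf{Ctx}$ that are negative somewhere in $\{w_t\}\cup U_t$.

*The invariant.* All of $X_t$ is true at $w_t$. For $X_{t-1}$, this holds because $X_{t-1}^\circ$ is true throughout $U_{t-1}$. For $\gamma_t$, it holds by maximality. For $P_t$ and $G_1$, it holds by definition. If $\Box C[\delta]\in X_{t-1}$ is a link with $C\in F_t$, then $C[\delta]$ is true and $C$ is positive at $w_t$, so $\delta$ is true there.

All of $Y_t$ is false at $w_t$. This is clear for $\mathsf{Piv}\setminus X_t$ and $G_0$. Let $\Box C[\delta]\in X_{t-1}$ be a link with $C\in Z_t$. Then $C$ is negative at some $u\in\{w_t\}\cup U_t$. As $C[\delta]$ is true at $u$, the boxed formula $\delta$ is false at $u$. By transitivity it is false at $w_t$.

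Hence $X_t\cap Y_t=\emptyset$, and $U_t$ realizes $(X_t,Y_t)$ by Lemma 2.3(1).

*Legality.* Let $v$ give the atoms their values at $w_t$, and let $\alpha$ extend $v$ and respect $(X_t,Y_t)$. Then $\alpha$ agrees with $w_t$ on the atoms and on $X_t\cup Y_t$, which includes all pivots. It suffices to show that $\alpha$ agrees with $w_t$ on $\beta^\circ$ for each $\beta\in X_{t-1}\cup\{\gamma_t\}$.

If $\beta$ is not a link, then every boxed formula exposed in $\beta^\circ$ is a pivot, and we are done. Let $\beta=\Box C[\delta]$ be a link. The boxed formulae in $C$ are pivots, so $C$ defines the same function of $*$ under $\alpha$ as at $w_t$. If this function is constant, we are done. Otherwise it suffices to check that $\delta\in X_t\cup Y_t$. If $\beta=\gamma_t$, then $\delta\in G_0\cup G_1$. If $\beta\in X_{t-1}$ and $C$ is positive at $w_t$, then $\delta\in X_{t-1}$ or $C\in F_t$, so $\delta\in X_t$. If $\beta\in X_{t-1}$ and $C$ is negative at $w_t$, then $C\in Z_t$, so $\delta\in Y_t$.

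*Length.* Consider any guided history. We have $\gamma_t\in X_t\setminus X_{t-1}$, and the sets $X_t$ increase. So the goals are distinct, and there are at most $k$ steps.

The sets $P_t$ are pairwise disjoint, so together they contain at most $|\mathsf{Piv}|$ indices. The sets $D_t$ are pairwise disjoint, so their members have total size at most $s$.

Charge each $C\in F_t$ to a link with context $C$ whose core lies in $X_t\setminus X_{t-1}$. Such a link exists by the definition of $F_t$. The link determines both $C$ and $t$, so it is charged at most once. Hence the members of the sets $F_t$ have total size at most $s$.

It remains to count the goals that are written as indices. For $t\ge2$ we have $\gamma_t\in Y_{t-1}$, so one of three cases holds.

1. $\gamma_t$ is a pivot. This happens at most $|\mathsf{Piv}|$ times.
2. There is a link $\Box C[\gamma_t]\in X_{t-2}$ with $C\in Z_{t-1}$. Both $C[\gamma_t]$ and the diagonal formula $\gamma_t$ are true throughout $\{w_t\}\cup U_t$. So $C$ is negative nowhere in that set, and $C\in D_t$. This happens at most $|\mathsf{Ctx}|$ times.
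3. $\gamma_t=\mathsf{core}(\gamma_{t-1})$. Since $\gamma_t\notin X_{t-1}$, it is the default goal and costs one symbol.

The history therefore has length
$$O\big(k+s+(|\mathsf{Piv}|+|\mathsf{Ctx}|+1)\log(k+1)\big),\tag{1}$$
which is $O(n)$ by Lemma 4.2. Let $c$ be the implied constant.

We have shown that every goal available after a guided history extends it, by a legal step, to a guided history of length at most $cn$. By downward induction on the number of steps, $\mathtt{realize}$ returns $\mathtt{true}$ on every guided history, including the empty one. ∎

**Theorem 4.7.** *Algorithm 1 can be implemented in space $O(n)$.*

*Proof.* Identify each subformula with its first occurrence, and each context with the first link that has it. In space $O(\log n)$ we can parse $\varphi$, compare substrings, compute indices, and recognize links and pivots. A state is a triple of bit vectors of length at most $k$. The state and default goal reached by $h$ are found by replaying $h$ from $(X_0,Y_0,\mathsf{Ctx})$, keeping only two consecutive states. Legality is tested by enumerating $v$ and $\alpha$ and evaluating with one bit per subformula. All this takes space $O(N+\log n)$, in addition to the tape that holds $h$.

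Apart from $(X_0,Y_0)$, only this tape has to survive a recursive call. Goals are tried in order of index. For each goal, candidate steps are enumerated as strings in a fixed order, in place at the end of $h$. When the call on $h\sigma$ returns, the string $\sigma$ shows both the current goal and the progress of the enumeration. Everything else is recomputed from $h$. The total space is $O(cn+N+\log n)=O(n)$. ∎

**Theorem 4.8 (Main Theorem).** *A deterministic algorithm with work space $O(\|\varphi\|)$ decides whether $\varphi\in\mathsf{GL}$. If $\varphi$ is valid, it prints a shared proof with at most $4^N$ entries, which unfolds into a line-like, end-active $\mathsf{CSGL}$ proof. Otherwise it prints a counter-model with at most $2^N$ worlds.*

*Proof.* By Theorems 4.5–4.7, realizability is decidable in space $O(n)$. By Lemma 3.3(1), so is the validity of local sequents, and in particular that of $\vdash\varphi$.

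If $\varphi$ is valid, enumerate all local sequents. Print each valid one together with its first justification whose premises are valid. By Lemma 3.3(2) the output is a shared proof, and Lemma 3.2 applies.

If $\varphi$ is invalid, we print the following standard model (cf. [1]). Its worlds are the realizable truth assignments, and each gives the atoms its own values. Put $\alpha R\alpha'$ iff $X_\alpha\subsetneq X_{\alpha'}$ and $\alpha'$ makes $X_\alpha^\circ$ true. This relation is transitive and irreflexive on a finite set.

We show by induction that a subformula is true at $\alpha$ iff $\alpha$ makes it true. Only boxed formulae need an argument, and the case $\beta\in X_\alpha$ is immediate from the definition of $R$. Let $\beta\in Y_\alpha$. In a model realizing $(X_\alpha,Y_\alpha)$, take a maximal world that falsifies $\beta^\circ$. Its truth assignment $\alpha'$ is realizable, makes $X_\alpha^\circ$ true and $\beta^\circ$ false, and satisfies $X_\alpha\cup\{\beta\}\subseteq X_{\alpha'}$. So $\alpha R\alpha'$, and $\beta$ is false at $\alpha$. By Lemma 3.3(1), some world of the model falsifies $\varphi$.

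Both outputs are produced by loops over a constant number of vectors of $O(N)$ bits, with calls to the realizability test. ∎

**Remark 4.9.** We may also run the algorithm with no formula declared a link. Then $\mathsf{Piv}=\mathcal B$, $\mathsf{Ctx}=\emptyset$, and $s=0$, so (1) is $O(N\log N)$. With this bound in place of $cn$, the same proofs give Theorem 4.8 with space $O(N\log N+\log n)$. This is the familiar order from [7, 10], and it is preferable when $\varphi$ has very many repeated subformulae.

## 5 Other Transitive Logics

The logics $\mathsf{K4}$, $\mathsf{S4}$, and $\mathsf{Grz}$ are sound and complete for finite transitive frames, finite preorders, and finite partial orders, respectively [2]. For such a logic $L$, an *$L$-model* is a possibly empty model on a frame of the corresponding kind. The new feature is that a whole cluster must be handled in one step.

**Theorem 5.1.** *$\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{Grz}$, and intuitionistic propositional logic are decidable in deterministic space $O(\|\varphi\|)$.*

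*Proof.* The Gödel translation embeds intuitionistic logic into $\mathsf{S4}$ [2] and increases size only linearly. So let $L$ be one of the three modal logics. Define $\mathcal B$, links, and pivots from $\Box\varphi$, and define realizability using $L$-models. Then $\varphi\in L$ iff $(\emptyset,\{\Box\varphi\})$ is not realizable.

*Cluster steps.* A *cluster step* from $(X,Y,Z)$ consists of:

- a goal $\gamma\in Y$ and sets $P,Q\subseteq\mathsf{Piv}$ and $D,E\subseteq\mathsf{Ctx}$;
- one bit for each link whose context is in $E$;
- a string of ternary digits;
- a sequence $F$ of contexts.

Goals, pivots, and contexts are written as before. The next state is computed as follows.

1. Put $Z':=Z\setminus D$, $X^*:=X\cup P$, and $Y^*:=\emptyset$. Let $H$ consist of $\gamma$, the members of $Q$, and the cores of the links whose bit is $1$.
2. While $H$ contains an untreated link, treat the first one: the next digit says whether to add its core to $X^*$, to $H$, or to $Y^*$.
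3. For each $C$ in $F$ in turn, add $X^*/\{C\}$ to $X^*$.
4. Put $X':=X^*\cup H$ and $Y':=(Y^*\cup\mathsf{Piv}\cup X^*/Z')\setminus X'$.

The step is legal if $X^*\cap H=\emptyset$ and, for each $\beta\in H$, some $v_\beta$ witnesses $(X^*,\beta)$ over $(X^*,H\cup Y')$. For $\mathsf{Grz}$, all the $v_\beta$ must be equal.

We run Algorithm 1 with cluster steps, and for $\mathsf{K4}$ we also allow the steps of Definition 4.4. The proof of Theorem 4.7 applies unchanged.

*Soundness.* Suppose that a legal cluster step leads to a pair $(X',Y')$ realized by $M'$. Put a cluster of reflexive worlds below $M'$, one for each distinct $v_\beta$. The result is an $L$-model.

We claim that at the new worlds each $\beta\in X^*$ is true and each $\beta\in H\cup Y'$ is false. We use induction on $\|\beta\|$. By the induction hypothesis, the truth assignment of a new world agrees, on atoms and on boxed formulae smaller than $\beta$, with one that respects $(X^*,H\cup Y')$. If $\beta\in X^*$, then $\beta^\circ$ is therefore true at all new worlds, and it is true throughout $M'$. If $\beta\in H$, then $\beta^\circ$ is false at the world for $v_\beta$. If $\beta\in Y'$, then $\beta^\circ$ is false somewhere in $M'$.

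This proves the claim. So the new model realizes $(X,\{\gamma\})$, and the proof of Theorem 4.5 goes through.

*Completeness.* We adapt the guided histories of Theorem 4.6 to a finite $L$-model. Given $\gamma_t$, choose $w_t\in U_{t-1}$ that falsifies $\gamma_t^\circ$ and is such that $\gamma_t^\circ$ is true throughout
$$U_t:=\{u\mid w_tRu\text{ and not }uRw_t\}.$$
If $w_t$ is irreflexive, take the same step as before. Otherwise let $K_t$ be the cluster of $w_t$, whose worlds agree on all boxed formulae. Each $\beta\in\mathcal B$ is then of exactly one of three kinds:

- *true*, if it is true at $w_t$;
- *critical*, if $\beta^\circ$ is true throughout $U_t$ but false somewhere in $K_t$;
- *open*, if $\beta^\circ$ is false somewhere in $U_t$.

Let $P_t$ be the set of true pivots outside $X_{t-1}$, and let $Q_t$ be the set of critical pivots. Let $D_t$ be the set of contexts in $Z_{t-1}$ that are negative nowhere in $K_t\cup U_t$. Let $E_t$ be the set of contexts in $Z_t$ that are negative nowhere in $U_t$. The bits mark the links with critical cores. The digits send true, critical, and open cores to $X^*$, $H$, and $Y^*$, respectively. Build $F_t$ by appending contexts that are positive somewhere in $K_t$, each of which must enlarge $X^*$, for as long as this is possible.

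Then all members of $X^*$ are true and all members of $H$ are critical. We check that all members of $Y_t$ are open. This is clear for pivots and for $Y^*$. Let $\Box C[\delta]\in X^*$ be a link with $C\in Z_t$. As before, $\delta$ is false at $w_t$. If $\delta$ is critical, then $\delta$ and $C[\delta]$ are both true throughout $U_t$. So $C\in E_t$, whence $\delta\in H$ and $\delta\notin Y_t$. It follows that $U_t$ realizes $(X_t,Y_t)$.

For $\beta\in H$, let $v_\beta$ be given by a world $u\in K_t$ that falsifies $\beta^\circ$. For $\mathsf{Grz}$, this world is always $w_t$. The set $X^*\cup H\cup Y_t$ contains every pivot, the core of every link in $H$, and the core of every link in $X^*$ whose context is not constant at $u$. Legality follows as in Theorem 4.6.

*Length.* The bounds on the number of steps and on $P_t$, $D_t$, $F_t$ are proved as before. A formula is critical for at most one $t$. So the sets $Q_t$ are pairwise disjoint, and at most $k$ digits are used. A context in $E_t$ is not in $Z_{t+1}$. So the sets $E_t$ are pairwise disjoint, and at most $k$ bits are used.

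Finally, consider a goal $\gamma_t$ with $t\geq2$ that is neither a pivot nor the default goal. There are two possibilities.

First, there may be a link $\Box C[\gamma_t]\in X_{t-1}$ with $C\in Z_{t-1}$. Then $C$ is negative nowhere in $U_t$, so it lies in no $Z_{t'}$ with $t'>t$. Each context thus accounts for at most two goals.

Second, step $t-1$ may be a cluster step with $\gamma_t\in Y^*$. If $Q_{t-1}$ and $E_{t-1}$ were both empty, then $H$ would be an initial segment of $\gamma_{t-1},\mathsf{core}(\gamma_{t-1}),\dots$, and $\gamma_t$ would be the default goal. So one of these two sets is non-empty, which happens for at most $|\mathsf{Piv}|+|\mathsf{Ctx}|$ steps.

Thus (1) holds again, and the algorithm is complete for a suitable $c$. ∎

## 6 Optimality of the Space Bound

We now encode Savitch's recursion in $\mathsf{GL}$, using the universal choice between two halves of a path due to Stockmeyer and Meyer [17]. For inputs of length $m$, the recursion has $\Theta(m)$ rounds, and each round passes $\Theta(m)$ bits to the next. A direct encoding has $\Theta(m^2)$ symbols. To save a logarithmic factor, we use boxed formulae as write-once memory.

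Let $r\ge1$. Let $\ell$ be least with $2^\ell>4r$, and let $d:=\lceil3r/(\ell-1)\rceil$. The set of *cells* is $J:=\{1,\dots,d\}\times\{0,1\}^\ell$. It consists of $d$ *blocks* and has size $O(r^2/\log r)$.

For $S\subseteq J$, define $\mathsf{dec}(S)$ as follows. In each block $j$, add up modulo 2 the vectors $u$ with $(j,u)\in S$, and delete the last coordinate of the sum. Concatenate the results, and read the first $3r$ bits as a triple of $r$-bit strings. This is a form of the linear code of Rivest and Shamir [12].

**Lemma 6.1.** *Suppose that $S$ has at most $2r$ cells in each block. For every triple $\tau$ of $r$-bit strings, there is $S'\supseteq S$ with exactly two more cells in each block and $\mathsf{dec}(S')=\tau$. Moreover, $\mathsf{dec}(S)$ and the binary numeral of $|S|$ are computed by circuits of size $O(|J|)$.*

*Proof.* In each block, choose a vector $\delta$ that changes the sum as required and has last coordinate $1$. Since $\delta\neq0$, the pairs $\{u,u\oplus\delta\}$ partition the block into $2^{\ell-1}>2r$ parts. One of them avoids $S$, and we add it.

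The last coordinate of a block sum is a parity of $2^{\ell-1}$ inputs. Merging the inputs $u0$ and $u1$ by exclusive or reduces the other coordinates to the same problem for $\ell-1$. So a block needs $O(2^\ell)$ gates. To compute $|S|$, count the two halves recursively and add the results. This has size $T(i)=2T(i/2)+O(\log i)=O(i)$ on $i$ inputs. ∎

**Theorem 6.2.** *For each language $A\in\mathsf{NSPACE}(m)$, there is a map $x\mapsto\varphi_x$, computable in space $O(m)$ for $m=|x|$, such that $x\in A$ iff $\varphi_x\notin\mathsf{GL}$. The atoms of $\varphi_x$ are numbered consecutively, $|\varphi_x|=O(m^2/\log m)$, and $\|\varphi_x\|=O(m^2)$.*

*Proof.* Take a one-tape nondeterministic linear-space machine for $A$ with a unique accepting configuration for each input length. Code its configurations cell by cell as strings of $r=\Theta(m)$ bits. Write $a\triangleright b$ if $a=b$, or if $a$ and $b$ code configurations one move apart. This relation has circuits of size $O(r)$. We have $x\in A$ iff $a_{\rm init}\triangleright^{2^r}a_{\rm acc}$, where the exponent denotes iterated composition.

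We use atoms $t_0,\dots,t_r$, an atom $e$, and atoms $y_\kappa,z_\kappa$ for $\kappa\in J$. At a world, let $y$ and $z$ be the sets of cells whose respective atoms are true. The *task* of a world is $(a_{\rm init},a_{\rm acc})$ if $t_0$ is true. Otherwise, writing $\mathsf{dec}(y)=(a,g,b)$, the task is $(a,g)$ if $e$ is true and $(g,b)$ if $e$ is false. Consider the following conditions on a world with task $(a,b)$.

1. Exactly one $t_i$ is true, and for this $i$ we have $|y|=2di$.
2. If $i<r$, then $|z|=2d(i+1)$ and $\mathsf{dec}(z)=(a,g,b)$ for some $g$.
3. If $i=r$, then $a\triangleright b$.

By Lemma 6.1, a circuit of size $O(|J|+r\log r)=O(m^2/\log m)$ checks these conditions. Introduce an atom for each gate [19]. This gives a propositional formula $\theta$ with $O(m^2/\log m)$ symbols that can be made true, by a choice of the gate atoms, exactly when (1)–(3) hold. Let $\varphi_x$ be the negation of
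$$\Diamond t_0\wedge\Box\Big(\theta\wedge\bigwedge_{\kappa\in J}(z_\kappa\to\Box y_\kappa)\wedge\bigwedge_{i<r}\big(t_i\to\Diamond(t_{i+1}\wedge e)\wedge\Diamond(t_{i+1}\wedge\neg e)\big)\Big).\tag{2}$$
Each atom needs $O(\log m)$ bits, which gives the size bounds. The circuits are described by explicit recursions, so $\varphi_x$ can be printed in space $O(m)$.

Suppose that (2) is true at $w$. We show by downward induction on $i$ that if $u\in R(w)$ satisfies $t_i$ and has task $(a,b)$, then $a\triangleright^{2^{r-i}}b$. For $i=r$, this is condition (3). For $i<r$, the world $u$ has successors that satisfy $t_{i+1}\wedge e$ and $t_{i+1}\wedge\neg e$. They lie in $R(w)$ by transitivity. At each of them, the set $y$ contains the set $z$ of $u$. Both sets have $2d(i+1)$ elements, so they are equal. By condition (2), the two successors therefore have tasks $(a,g)$ and $(g,b)$ for one and the same $g$. The induction hypothesis gives the claim for $u$. The conjunct $\Diamond t_0$ now yields $x\in A$.

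Conversely, let $x\in A$. We label the full binary tree of depth $r$. A node at depth $i$ will satisfy $t_i$, have exactly $2i$ cells of $y$ in each block, and have a task $(a,b)$ with $a\triangleright^{2^{r-i}}b$. The root has $y=\emptyset$. At a node of depth $i<r$, choose a midpoint $g$ of such a path. By Lemma 6.1, choose $z\supseteq y$ with two more cells in each block and $\mathsf{dec}(z)=(a,g,b)$. Both children take this set as their $y$, and they give $e$ opposite values. Leaves have $z=\emptyset$. Gate atoms receive the values computed by the circuit.

Add a new root below the tree and take the transitive closure. The sets $y$ increase along branches, so every $z_\kappa\to\Box y_\kappa$ holds on the tree. Hence (2) is true at the new root. ∎

**Corollary 6.3.** *Suppose that $\mathsf{GL}$ is decidable in space $o(|\varphi|\log|\varphi|)$ on formulae with consecutively numbered atoms. This holds, in particular, if it is decidable in space $o(\|\varphi\|)$. Then every language in $\mathsf{NSPACE}(m)$ is decidable in deterministic space $o(m^2)$.*

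*Proof.* Run the decision procedure on $\varphi_x$, recomputing each input symbol when it is needed. Since $|\varphi_x|\log|\varphi_x|=O(m^2)$, the space used is $o(m^2)+O(m)$. ∎

## 7 Concluding Remarks

We have shown that $\mathsf{GL}$ can be decided, with a shared $\mathsf{CSGL}$ proof or a counter-model as output, in work space linear in the size of the input. The decision bound also holds for $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{Grz}$, and intuitionistic logic. For $\mathsf{GL}$, any asymptotic improvement would improve Savitch's theorem. We make no claim that the unfolded proof can be printed in linear space, and we have not tried to make the constants practical.

The formulae of Theorem 6.2 use many atoms, so the theorem says nothing about fragments with a fixed number of atoms. It would be interesting to know whether these can be decided in sublinear space. Another question is whether histories can be compressed in the same way for polymodal provability logics.
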